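# How Many Components Does a Normal Mixture Proposal Need? Bounds for Regenerative MCMC with Weakly Skewed and Product Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The artificial-atom method of Brockwell and Kadane uses a normal mixture fitted to the target, both for re-entry from the atom and as the proposal of an adaptive independence sampler. We study what the best mixture of $K$ normals, with unrestricted weights, means and covariance matrices, can achieve as the dimension $d$ grows. Suppose first that the target differs from a normal distribution by a bounded amount of skewness, spread over many directions. Then $K$ components can remove the skewness in about $(\log K)^2$ directions and no more. The two bounds match up to a factor that tends to infinity arbitrarily slowly. When the skewness is spread evenly over all directions, $\exp(o(\sqrt d))$ components are asymptotically no better than one, whereas $\log K/\sqrt d\to\infty$ allows the acceptance rate to tend to one. For targets with i.i.d. coordinates of fixed density, we find the exact exponential rate of the cost per tour when $K=e^{Rd}$. Unless the density is normal, the cost is exponential below a positive critical rate, which we compute for normal scale mixtures under integrability conditions.

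**Keywords:** regenerative simulation, artificial atom, re-entry distribution, independence sampler, normal mixtures, skewness, lower bounds

## 1 Introduction

Regeneration divides a Markov chain into independent tours. This simplifies variance estimation and permits both parallel simulation and adaptation (Mykland et al., 1995; Gilks et al., 1998). Brockwell and Kadane (2005) showed how to make an existing sampler regenerate by adding an artificial atom to its state space. Their construction has since been used for perfect simulation (Lee et al., 2014) and generalized by Douc et al. (2022).

The frequency of regeneration is governed by the re-entry density $\phi$, from which the chain proposes its return to the original space. Brockwell and Kadane suggest a fitted normal mixture for $\phi$, and use such mixtures again in their adaptive independence sampler. They leave the consequences of the choice of $\phi$ for further study. Since normal mixtures can approximate any density, one might hope to improve both algorithms by fitting more components, or by fitting them better. This paper establishes limits on all such improvements for two classes of high-dimensional targets.

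It is well understood that importance and independence samplers deteriorate when a given proposal is far from the target (Chatterjee and Diaconis, 2018; Brown, 2026). A bound on the *best* mixture must hold simultaneously over a very large family of proposals. Ma et al. (2025) obtain sharp approximation rates for one-dimensional location mixtures. Eldan (2018) gives conditions under which a high-dimensional measure is close, in transportation distance, to a mixture of simple measures. Katsevich (2023) and Durante et al. (2024) identify skewness as the leading error in normal approximations to posteriors, and correct it by leaving the normal family. We know of no earlier determination of the number of normal components needed for this correction.

Our main result concerns targets whose log-density ratio to a normal is asymptotically a cubic polynomial of bounded variance, with no dominant direction. A grid over $m$ directions has exponentially many points, which suggests that $K$ components can deal with about $\log K$ directions. We show that the correct order is $(\log K)^2$. The construction combines the Hubbard–Stratonovich transformation (Hubbard, 1959) with the soft-covering method of Wyner (1975) and Han and Verdú (1993). It uses a logarithmic Sobolev inequality to control conditional distributions, as in Zahm et al. (2022). The lower bound comes from a test based on one cubic and one quartic statistic.

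Our second result concerns i.i.d. coordinates with a fixed density, and gives the exact exponential cost of the best mixture. Formulas of this type are known as strong converse exponents for soft covering over finite memoryless channels (He et al., 2025; Li et al., 2025). Here the alphabets are continuous and the components may have arbitrary correlations, which turn out not to improve the exponent.

Section 2 states the results and Section 3 explains the main proof. Section 4 gives examples, and Section 5 discusses the limitations. All proofs of the results in Section 2 are in Appendix A.

## 2 The Bounds

### 2.1 Two Measures of Performance

Let $\pi$ be the normalized target density on $\mathbb R^d$. Algorithm 3.1 of Brockwell and Kadane applies an ergodic $\pi$-invariant kernel, and then moves from the resulting point $x$ to the atom with probability $\min\{1,k\phi(x)/\pi(x)\}$. From the atom it proposes $y\sim\phi$, and accepts with probability $\min\{1,\pi(y)/(k\phi(y))\}$. Here $k>0$ is a tuning constant.

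The atom has stationary mass $k/(1+k)$ and is left with probability $k^{-1}\int\min(\pi,k\phi)$. After optimizing $k$, the mean number of iterations per nonempty tour, including iterations spent at the atom, is therefore

$$
c(\phi)=\inf_{k>0}\frac{1+k}{\int\min(\pi,k\phi)}\ \ge 2. \tag{1}
$$

This does not depend on the wrapped kernel. The independence sampler with proposal $\phi$ has stationary acceptance rate

$$
a(\phi)=\iint\min\{\pi(x)\phi(y),\ \pi(y)\phi(x)\}\,dx\,dy. \tag{2}
$$

For a sequence of targets $\pi_d$, let $c_d(K)$ be the infimum of (1), and $a_d(K)$ the supremum of (2), over all mixtures of at most $K$ nondegenerate normal densities. Both are unchanged by invertible affine transformations of the target.

### 2.2 Weakly Skewed Targets

Write $\gamma$ for the standard normal density on $\mathbb R^d$, and $\Phi$ for the univariate standard normal distribution function. For matrices and tensors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. A symmetric tensor $T=(T_{ijk})$ has slices $T_i=(T_{ijk})_{j,k}$. Put

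$$
T[v]=\sum_i v_iT_i,\qquad \lambda(T)=\max_{|v|=1}\|T[v]\|,\qquad H_T(x)=T(x,x,x)-3\sum_i x_i\operatorname{tr}T_i .
$$

Thus $H_T$ is a cubic Hermite polynomial, and $\mathbb E_\gamma H_TH_{T'}=6\langle T,T'\rangle$.

We call the targets **weakly skewed** if, in suitable affine coordinates, there are symmetric tensors $T_d$ and a constant $\tau\in[0,\infty)$ such that

$$
\log\frac{\pi_d}{\gamma}=H_{T_d}-\frac{\tau^2}{2}+o_\gamma(1),\qquad 6\|T_d\|^2\to\tau^2,\qquad \lambda(T_d)\to0. \tag{3}
$$

Here $o_\gamma(1)$ tends to zero in $\gamma$-probability. No independence between coordinates is assumed. Section 4.1 verifies (3) for a family of regression posteriors.

For a subspace $V$, let $T^V(x,y,z)=T(\Pi x,\Pi y,\Pi z)$, where $\Pi$ is the orthogonal projection onto $V^\perp$. The skewness left after removing the best $m$ directions is

$$
\delta_d(m)=\sqrt6\,\min_{\dim V\le m}\|T_d^V\| .
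$$

**Theorem 2.1** *Suppose that (3) holds. Let $m_d\ge1$ and $K_d\ge2$ be integers, and suppose that $\delta_d(m_d)\to\delta$.*

1. *If $(\log K_d)^2/m_d\to0$, then*
$$
\liminf c_d(K_d)\ge\frac1{\Phi(-\delta/2)},\qquad \limsup a_d(K_d)\le2\Phi(-\delta/\sqrt2).
$$
2. *If $(\log K_d)^2/m_d\to\infty$, then*
$$
\limsup c_d(K_d)\le\frac1{\Phi(-\delta/2)},\qquad \liminf a_d(K_d)\ge2\Phi(-\delta/\sqrt2).
$$

The expression $2\Phi(-\delta/\sqrt2)$ is the familiar acceptance rate for log-normal weights (see Pitt et al., 2012). The theorem says which values of $\delta$ a mixture of given size can reach.

**Corollary 2.2** *Suppose that (3) holds and $K_d\ge2$.*

1. *If $\lambda(T_d)\log K_d\to0$, then $c_d(K_d)\to1/\Phi(-\tau/2)$ and $a_d(K_d)\to2\Phi(-\tau/\sqrt2)$. The single normal $\gamma$ attains both limits.*
2. *If $\log K_d/\sqrt d\to\infty$, then $c_d(K_d)\to2$ and $a_d(K_d)\to1$.*

Every tensor satisfies $\lambda(T)\ge\|T\|/\sqrt d$. We say that the skewness is evenly spread when $\lambda(T_d)=O(d^{-1/2})$. In that case the two parts of the corollary meet at $\log K\asymp\sqrt d$.

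### 2.3 Product Targets

Now let $\pi_d=f^{\otimes d}$, where $f$ is any fixed density on $\mathbb R$. For $w=(\mu,\sigma)$ with $\sigma>0$, let $g_w$ be the $N(\mu,\sigma^2)$ density. Write $D$ for Kullback–Leibler divergence and $I$ for mutual information. Define

$$
\mathcal E(R)=\inf\max\big\{\mathbb E D(q_W\|g_W),\ \ D(q\|f),\ \ \mathbb E D(q_W\|f)-R\big\}. \tag{4}
$$

The infimum is over joint laws of a parameter $W$ and a real variable $X$, where $X$ has conditional density $q_W$ and marginal density $q$. Also define

$$
R^*=\inf\{I(X;W):\ X\mid W\sim g_W,\ X\sim f\},
$$

with $R^*=\infty$ if no such representation exists.

**Theorem 2.3** *Let $\pi_d=f^{\otimes d}$, $R\ge0$ and $K_d=\lfloor e^{Rd}\rfloor$.*

1. *For every $d$, $c_d(K_d)\ge e^{d\mathcal E(R)}$ and $a_d(K_d)\le e^{-d\mathcal E(R)}$.*
2. *We have $d^{-1}\log c_d(K_d)\to\mathcal E(R)$. Equal weights and diagonal covariance matrices suffice to attain this rate.*
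3. *If $R<R^*$, then $\mathcal E(R)>0$. If $R>R^*$, then $c_d(K_d)\to2$ and $a_d(K_d)\to1$. Moreover, $R^*>0$ unless $f$ is normal.*

## 3 Constructing and Testing Mixtures

This section describes informally why $(\log K)^2$ appears in Theorem 2.1.

### 3.1 Removing Skewness with Noisy Observations

A cubic form that vanishes when $m$ coordinates are zero can be written as $\sum_{i\le m}x_iq_i(x)$, with each $q_i$ quadratic. Centre the $q_i$, and suppose for simplicity that the skewness is spread evenly, so that each has variance of order $1/m$. Draw $X$ from the target and observe

$$
W_i=bX_i+b^{-1}q_i(X)+Z_i,\qquad i\le m,
$$

where the $Z_i$ are independent standard normals.

In the conditional log-density of $X$ given $W$, the cross term $-\sum_i x_iq_i(x)$ cancels the cubic part of the target. What remains is a quadratic, together with the quartic term $-\sum_i q_i^2/(2b^2)$. The fluctuations of this term have order $b^{-2}m^{-1/2}$. The conditional distributions are therefore nearly normal once $b^2\gg m^{-1/2}$.

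The information in $W$ is of order $mb^2+b^{-2}$, which can then be made just larger than $\sqrt m$. Soft covering replaces the continuous mixture over $W$ by a finite one whose logarithmic size is about this information.

### 3.2 Detecting a Mixture That Is Too Small

Only components within divergence about $\log K$ of $\gamma$ can contribute to the overlap with the target. Such a component may still shift the cubic statistic $H_T$. If $\lambda(T)\log K$ is small, however, it can do so only by making an associated quartic statistic atypical. Once points with an atypical quartic statistic are discarded, no component reproduces the skewness better than $\gamma$ does.

## 4 Examples

### 4.1 Regressions with Unknown Variances

Consider $r$ separate normal linear models, each with $p\ge0$ coefficients and its own unknown precision. With the usual conjugate priors, the posterior in each model has the form

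$$
\psi\sim\text{Gamma with shape }n,\qquad \beta\mid\psi\sim N(\hat\beta,\psi^{-1}B).
$$

We take $n$ and $p$ to be common to the models, so $d=r(p+1)$. Let $r\to\infty$, allow $p$ to vary, and suppose that

$$
\frac{r(4+3p)}{6n}\to\tau^2\in(0,\infty).
$$

Use the affine coordinates $\psi/\mathbb E\psi=1+u/\sqrt n$ and $y=(\mathbb E\psi)^{1/2}B^{-1/2}(\beta-\hat\beta)$. By Stirling's formula and Taylor's theorem, for $|u|\le\sqrt n/2$ one model contributes

$$
\frac1{\sqrt n}\left\{\frac{u^3-3u}{3}-\frac{u(|y|^2-p)}2\right\}
-\frac1n\left\{\frac{u^4+(p-2)u^2}{4}+\frac1{12}\right\}
+O\!\left(\frac{(p+1)(1+|u|^5)}{n^{3/2}}\right)
$$

to $\log(\pi_d/\gamma)$. The restriction on $u$ holds in all models with $\gamma$-probability tending to one.

The first bracket is a cubic Hermite polynomial of variance $(4+3p)/6$, and the second has mean $(4+3p)/12$. Summing over models and applying Chebyshev's inequality to the second brackets gives the expansion in (3). The tensor consists of $r$ identical blocks, so $\lambda(T_d)^2\le\|T_d\|^2/r$. Every cubic term contains a precision coordinate, so $\delta_d(r)=0$.

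By Corollary 2.2 and Theorem 2.1, the transition occurs at $\log K\asymp\sqrt r$, whatever the value of $p$. For example, take $\tau=4$. With $\log K=o(\sqrt r)$, the optimal limiting cost is about 44 iterations per tour and the optimal limiting acceptance rate is about $0.0047$, exactly as for one normal. With $\log K/\sqrt r\to\infty$, these limits become 2 and 1.

### 4.2 Normal Scale Mixtures

Let $X\sim f$ be a centred normal scale mixture. Assume that its differential entropy $h(X)$ is finite and that $\mathbb E\,|\log|X||<\infty$. With $Z$ standard normal,

$$
R^*=\{h(X)-\mathbb E\log|X|\}-\{h(Z)-\mathbb E\log|Z|\}. \tag{5}
$$

To see this, take any representation $X=\mu+\sigma Z$ with $W=(\mu,\sigma)$ independent of $Z$. It has $I(X;W)=h(X)-h(Z)-\mathbb E\log\sigma$. Given $W$, the variable $|\mu+\sigma Z|$ stochastically dominates $|\sigma Z|$, so

$$
\mathbb E\log\sigma\le\mathbb E\log|X|-\mathbb E\log|Z|.
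$$

Equality holds for the representation with $\mu=0$, which proves (5).

For Laplace coordinates $e^{R^*}\approx1.2414$, and for Cauchy coordinates $e^{R^*}\approx1.6111$. Thus, for the Laplace product target, every mixture of at most $1.24^d$ normals has exponentially large cost per tour. Suitable mixtures of at most $1.25^d$ normals have cost tending to 2.

## 5 Discussion

The lower bounds hold for every mixture of the stated size. They therefore apply to the output of any fitting rule, however long it is trained, and the bounds on cost hold for every wrapped kernel and every $k$. For weakly skewed targets with evenly spread skewness, a polynomial number of components gives no asymptotic gain in either measure of performance.

The upper bounds are existence results. We do not claim that a recursive fitting rule finds these mixtures, and (1) does not charge for evaluating them. The results also concern proposals on the whole space. They do not restrict blockwise updates, nonlinear reparameterizations or skewed components.

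Theorem 2.1 leaves open the window in which $(\log K_d)^2/m_d$ stays bounded away from zero and infinity. In Section 4.1, for instance, we have not determined the limiting acceptance rate when $\log K/\sqrt r$ tends to a positive constant.

## A Appendix

We usually omit the index $d$. The letter $C$ denotes constants depending at most on $\sup_d\|T_d\|$. We identify densities with their probability measures, and $\|\cdot\|_{\rm TV}$ is half the $L^1$ distance.

By symmetry of $T$ and the definition of $\lambda$, for every matrix $S$,

$$
\sum_iT_i^2\preceq\lambda(T)^2I,\qquad \sum_i\langle T_i,S\rangle^2\le\lambda(T)^2\|S\|^2. \tag{6}
$$

The map $T\mapsto T^V$ is an orthogonal projection and does not increase $\lambda$. Working in a basis adapted to $V$ gives

$$
\|T\|^2-\|T^V\|^2\le3\lambda(T)^2\dim V. \tag{7}
$$

We use three published results.

* **Normal limits** (Nualart and Peccati, 2005). If $6\|T\|^2\to v$ and the two nontrivial contractions of $T$ with itself tend to zero in norm, then $H_T\Rightarrow N(0,v)$ under $\gamma$. Both contractions have squared norm $\sum_{i,l}\langle T_i,T_l\rangle^2\le\lambda(T)^2\|T\|^2$, so $\lambda(T)\to0$ suffices. Applying this to linear combinations gives joint normal limits.
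* **Anti-concentration** (Carbery and Wright, 2001). If $G$ is normal and $Y$ is a nonzero polynomial of degree at most four, then
$$
G(|Y|\le t)\le C\big(t/\|Y\|_{L^2(G)}\big)^{1/4}. \tag{8}
$$
* **The logarithmic Sobolev inequality** (Gross, 1975). If $G$ is normal with precision matrix at least $I/2$, and $\nu\propto e^{-h}G$ with $h$ locally Lipschitz, then
$$
D(\nu\|G)\le\mathbb E_\nu|\nabla h|^2. \tag{9}
$$

We also need some Gaussian moment identities. Given symmetric matrices $M_i$, put

$$
q_i(x)=x^\top M_ix-\operatorname{tr}M_i,\qquad U=\sum_i\big(q_i^2-4x^\top M_i^2x+2\|M_i\|^2\big). \tag{10}
$$

Then $\mathbb E_\gamma q_iq_l=2\langle M_i,M_l\rangle$, and $U$ is the quartic Hermite polynomial of the symmetrization of $\sum_iM_i\otimes M_i$. Hence

$$
\mathbb E_\gamma U^2\le24\sum_{i,l}\langle M_i,M_l\rangle^2,\qquad
\operatorname{Var}_\gamma\sum_iq_i^2=\mathbb E_\gamma U^2+32\Big\|\sum_iM_i^2\Big\|^2. \tag{11}
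$$

For independent standard normals $Z_i$, Wick's formula and the inequality $\operatorname{tr}(M_iM_lM_iM_l)\le\operatorname{tr}(M_i^2M_l^2)$ give

$$
\mathbb E\operatorname{tr}\Big[\Big(\sum_iZ_iM_i\Big)^4\Big]\le3\Big\|\sum_iM_i^2\Big\|^2. \tag{12}
$$

**Lemma A.1** *For every symmetric $T$ and $\theta>0$, there is a subspace $V$ with $\dim V\le\|T\|^2/\theta^2$ and $\lambda(T^V)\le\theta$.*

**Proof:** Start with $V=\{0\}$. If $\lambda(T^V)>\theta$, there is a unit vector $v\in V^\perp$ with $\|T^V[v]\|>\theta$. Adding $v$ to $V$ deletes this slice, and so reduces $\|T^V\|^2$ by more than $\theta^2$. This can happen at most $\|T\|^2/\theta^2$ times. $\square$

The next lemma is the standard soft-covering bound (see Cuff, 2013).

**Lemma A.2** *Let $X$ have density $\nu$ and conditional density $\nu_W$ given $W$. Put $\imath=\log\{\nu_W(X)/\nu(X)\}$. For independent copies $W^1,\dots,W^K$ of $W$ and any $\theta>0$,*

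$$
\mathbb E\Big\|\frac1K\sum_j\nu_{W^j}-\nu\Big\|_{\rm TV}\le\Pr(\imath>\theta)+\frac12\sqrt{e^\theta/K}.
$$

*Moreover, $\Pr(\imath>\theta)\le\{I(X;W)+1\}/\theta$.*

**Proof:** Split $\nu_w(x)/\nu(x)$ according to whether it exceeds $e^\theta$. For each $x$, the empirical average of the bounded part has variance at most $e^\theta/K$. The other part contributes at most $2\Pr(\imath>\theta)$ to the expected $L^1$ distance. Finally, $\Pr(\imath<-t)\le e^{-t}$, so $\mathbb E\imath_+\le I(X;W)+1$, and Markov's inequality applies. $\square$

### A.1 The Lower Bound for Weakly Skewed Targets

**Proof of Theorem 2.1, part 1:** The claim is trivial if $\delta=0$, so assume $\delta>0$. Lemma A.1 gives $V$ with $\dim V\le m$ such that $B=T^V$ satisfies $\lambda(B)\le\|T\|/\sqrt m$. It suffices to work along subsequences on which $\sqrt6\|B\|$ converges. Its limit $\Delta$ is at least $\delta$. Put

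$$
F=H_B,\qquad \lambda=\lambda(B),\qquad \kappa=\log K,\qquad \omega=(\lambda\kappa)^{-1/5},\qquad \rho=\omega^3\kappa .
$$

Then $\omega\to\infty$, $\rho\to\infty$ and $\lambda\rho=\omega^{-2}$.

Let $\phi$ be any mixture of normals $G_1,\dots,G_K$, and put $\ell_j=\log(G_j/\gamma)$. Define $U$ by (10) with $M_i=B_i$, and let

$$
\mathcal A=\{|U|\le\omega\lambda\}\cap\bigcap_j\{\ell_j\le\omega\kappa\}.
$$

*Step 1: behaviour under the target.* By (6) and (11), $\mathbb E_\gamma U^2\le C\lambda^2$. Markov's inequality gives

$$
\gamma(\mathcal A^c)\le C\omega^{-2}+K^{1-\omega}\to0.
$$

Under $\gamma$, the pair $(H_T,F)$ is asymptotically normal, with covariance $6\langle T,B\rangle\to\Delta^2$. By (3) and Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6),

$$
\pi(\mathcal A)\to1,\qquad F\Rightarrow N(\Delta^2,\Delta^2)\ \text{ under }\pi. \tag{13}
$$

In Steps 2 and 3 we show that, for each fixed $t$ and uniformly in the mixture,

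$$
\phi(\mathcal A\cap\{F\ge t\})\le\Phi(-t/\Delta)+o(1). \tag{14}
$$

*Step 2: components near $\gamma$.* Call $G=N(\mu,\Sigma)$ *tame* if $\Sigma\preceq2I$ and $|\mu|^2+\|S\|^2\le\rho$, where $S=\Sigma-I$. Fix $\epsilon>0$, and suppose that $G$ is tame and $G(|U|\le\omega\lambda)\ge\epsilon$. By (8),

$$
|\mathbb E_GU|\le C_\epsilon\,\omega\lambda .
$$

Put $b_i=\mu^\top B_i\mu+\langle B_i,S\rangle$. The formulas for the mean and variance of a Gaussian quadratic form give

$$
\mathbb E_GU=|b|^2+4\sum_i\mu^\top B_iSB_i\mu+2\sum_i\operatorname{tr}(B_iSB_iS).
$$

Since $S\succeq-I$, the first sum is at least $-\lambda^2|\mu|^2$, by (6). The second has absolute value at most $\sum_i\|B_iS\|^2\le\lambda^2\|S\|^2$. Consequently

$$
|b|^2\le C_\epsilon\,\omega\lambda+4\lambda^2\rho,\qquad\text{so}\qquad \rho|b|^2\le C_\epsilon\,\omega^{-1}+4\omega^{-4}\to0. \tag{15}
$$

Let $\Gamma=\Sigma^{1/2}$ and $Z\sim\gamma$. The Hermite expansion of $F(\mu+\Gamma Z)$ is

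$$
\big\{\mu\cdot b+2\langle B[\mu],S\rangle\big\}+3b\cdot\Gamma Z+3\big\langle\Gamma B[\mu]\Gamma,\ ZZ^\top-I\big\rangle+H_{B\circ\Gamma}(Z), \tag{16}
$$

where $(B\circ\Gamma)(x,y,z)=B(\Gamma x,\Gamma y,\Gamma z)$.

The constant term has absolute value at most $\sqrt\rho\,|b|+2\lambda\rho$. The linear and quadratic terms have $L^2$ norms at most $C|b|$ and $C\lambda\sqrt\rho$. All three bounds tend to zero, by (15) and $\lambda\rho\to0$. Replacing one argument of $B$ at a time, and using $\|\Gamma\|_{\rm op}\le\sqrt2$, gives

$$
\|B\circ\Gamma-B\|\le C\lambda\|\Gamma-I\|\le C\lambda\|S\|\to0.
$$

Thus $F(\mu+\Gamma Z)-F(Z)\to0$ in $L^2$, uniformly over these $G$. Since $F(Z)\Rightarrow N(0,\Delta^2)$ and $\epsilon$ was arbitrary,

$$
\sup_{G\text{ tame}}G(|U|\le\omega\lambda,\ F\ge t)\le\Phi(-t/\Delta)+o(1). \tag{17}
$$

*Step 3: arbitrary components.* Suppose first that $D(G_j\|\gamma)>\omega^2\kappa$. The polynomial $\ell_j$ has degree at most two and $L^2(G_j)$ norm at least $\omega^2\kappa$. By (8),

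$$
G_j(\mathcal A)\le G_j(\ell_j<-\omega\kappa)+G_j(|\ell_j|\le\omega\kappa)\le e^{-\omega\kappa}+C\omega^{-1/4}\to0.
$$

Otherwise write $G_j=N(\mu,\Sigma)$, and let $s_i$ be the eigenvalues of $\Sigma$. Then

$$
|\mu|^2+\sum_i(s_i-1-\log s_i)\le2\omega^2\kappa .
$$

Obtain $\Sigma'$ from $\Sigma$ by replacing each $s_i$ with $\min(s_i,2)$. Then $G_j$ is the average of $N(\mu',\Sigma')$ over $\mu'\sim N(\mu,\Sigma-\Sigma')$. The elementary inequality

$$
(\min(s,2)-1)^2+(s-2)_+\le C(s-1-\log s)
$$

gives $\mathbb E|\mu'|^2+\|\Sigma'-I\|^2\le C\omega^2\kappa$. Hence $N(\mu',\Sigma')$ is tame with probability at least $1-C/\omega$, and (17) applies. Averaging over the components proves (14).

*Step 4: conclusion.* Take $\mathcal B=\mathcal A\cap\{F\ge\Delta^2/2\}$. By (13) and (14), uniformly in $k$,

$$
\int\min(\pi,k\phi)\le\pi(\mathcal B^c)+k\phi(\mathcal B)\le(1+k)\{\Phi(-\Delta/2)+o(1)\}.
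$$

As $\Delta\ge\delta$, this proves the bound on $c_d$.

Next let $F^*=F$ on $\mathcal A$ and $F^*=-\infty$ elsewhere. Bound the minimum in (2) by its first argument when $F^*(y)\ge F^*(x)$, and by its second otherwise. For independent $X\sim\pi$ and $Y\sim\phi$, this gives

$$
a(\phi)\le2\Pr\{F^*(Y)\ge F^*(X)\}.
$$

The function $t\mapsto\Pr\{F^*(Y)\ge t\}$ is monotone and $\Phi$ is continuous, so (14) holds uniformly in $t$. By (13), the right side is therefore at most $2\Phi(-\Delta/\sqrt2)+o(1)$. $\square$

### A.2 The Matching Construction

**Proof of Theorem 2.1, part 2:** Let $V$ attain $\delta_d(m)$, and put $\tilde T=T-T^V$ and $F=H_{\tilde T}$. Then

$$
\tilde T^V=0,\qquad \lambda(\tilde T)\le2\lambda(T),\qquad 6\|\tilde T\|^2\to v:=\tau^2-\delta^2 .
$$

Under $\gamma$, we have $F\Rightarrow\xi\sim N(0,v)$. We construct mixtures of at most $K$ normals satisfying

$$
\phi/\gamma=e^{F-v/2}+o_\gamma(1). \tag{18}
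$$

*Step 1: decomposing the cubic.* Let $J\ge0$ be the least integer with $4^J\ge m$. Repeated use of Lemma A.1 gives subspaces

$$
\{0\}=V_0\subset V_1\subset\dots\subset V_J\subset V_{J+1}:=V_J+V
$$

such that $\lambda(\tilde T^{V_j})\le C2^{-j}$ and $\dim V_{j+1}\le C4^j$ for $0\le j\le J$. Also $\tilde T^{V_{J+1}}=0$.

Choose an orthonormal basis adapted to these subspaces. Say that $i$ has level $j$ if $e_i\in V_{j+1}\cap V_j^\perp$, and then put $\sigma_i=2^{-j}$. Sums over $i$ below run over indices that have a level.

For a given $j$, let $B=\tilde T^{V_j}$. Let $P$ and $P'$ be the projections onto $V_{j+1}\cap V_j^\perp$ and $V_{j+1}^\perp$. For $i$ of level $j$, define

$$
A_i=PB_iP+\tfrac32(PB_iP'+P'B_iP)+3P'B_iP'.
$$

Expanding the cube gives $B(x,x,x)-B(P'x,P'x,P'x)=\sum_{i\text{ of level }j}x_i\,x^\top A_ix$. Moreover,

$$
\sum_{i\text{ of level }j}\|A_i\|^2\le9\big(\|\tilde T^{V_j}\|^2-\|\tilde T^{V_{j+1}}\|^2\big).
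$$

Summing over the levels, we obtain

$$
\tilde T(x,x,x)=\sum_ix_i\,x^\top A_ix,\qquad \sum_i\|A_i\|^2\le C. \tag{19}
$$

By (6) and the form of $A_i$,

$$
\sum_{i\text{ of level }j}A_i^2\preceq C\epsilon_jI,\qquad
\sum_{i\text{ of level }j}\langle A_i,S\rangle^2\le C\epsilon_j\|S\|^2, \tag{20}
$$

where $\epsilon_j=\min\{4^{-j},\lambda(T)^2\}$.

Put $M_i=A_i/\sqrt{\sigma_i}$. Fix $i$, and sum over indices $l$ whose level is at least that of $i$. By (20) and a geometric series,

$$
\sum_l\big\{\operatorname{tr}(M_i^2M_l^2)+\langle M_i,M_l\rangle^2\big\}\le C\sigma_i\|M_i\|^2=C\|A_i\|^2 .
$$

The summands are nonnegative and symmetric in $i$ and $l$. Together with (19), (20) and $\sum_j\epsilon_j\le2\lambda(T)$, this gives

$$
\Big\|\sum_iM_i^2\Big\|^2+\sum_{i,l}\langle M_i,M_l\rangle^2\le C,\qquad
\Big\|\sum_iA_i^2\Big\|^2\le C\lambda(T). \tag{21}
$$

The dimension bounds and (19) also give

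$$
\sum_i\sigma_i+\sum_i\|M_i\|^2\le C\sqrt m. \tag{22}
$$

*Step 2: the latent variable.* Fix $L>0$, and let

$$
\nu=z^{-1}e^{\min(F,L)}\gamma,
$$

where $z$ is the normalizing constant. Since $F$ is odd, $z\ge1/2$, and so $\nu\le2e^L\gamma$.

Put $\eta=(\sqrt m/\log K)^{1/2}$, which tends to zero. With $q_i$ as in (10), define

$$
\Psi_i(x)=\sqrt{\sigma_i/\eta}\;x_i+\sqrt\eta\;q_i(x),\qquad W=\Psi(X)+Z,
$$

where $X\sim\nu$ and $Z$ is an independent standard normal vector. By (19),

$$
\tfrac12|\Psi(x)|^2=\frac1{2\eta}\sum_i\sigma_ix_i^2+F(x)+\frac\eta2\sum_iq_i(x)^2+\text{a linear function of }x.
$$

The conditional density of $X$ given $W=w$ is therefore

$$
\nu_w(x)\propto\exp\{-\tfrac12x^\top\Omega_wx+b_w\cdot x-h(x)\}
$$

for a vector $b_w$, where

$$
\Omega_w=I+\frac1\eta\sum_i\sigma_ie_ie_i^\top-2\sqrt\eta\sum_iw_iM_i,\qquad
h=(F-L)_++\frac\eta2\sum_iq_i^2 .
$$

*Step 3: the conditional densities are nearly normal.* We have

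$$
\sqrt\eta\sum_iW_iM_i=\sum_iX_iA_i+\eta\sum_iq_i(X)M_i+\sqrt\eta\sum_iZ_iM_i .
$$

Suppose for a moment that $X\sim\gamma$. By (12) and (21), the expected fourth powers of the operator norms of the first and third terms are at most $C\lambda(T)$ and $C\eta^2$. The second term has expected squared Frobenius norm $2\eta^2\sum_{i,l}\langle M_i,M_l\rangle^2\le C\eta^2$. Since $\nu\le2e^L\gamma$, it follows for $X\sim\nu$ that

$$
\Pr(\Omega_W\succeq I/2)\to1.
$$

When $\Omega_w\succeq I/2$, put $G_w=N(\Omega_w^{-1}b_w,\Omega_w^{-1})$. Otherwise put $G_w=\gamma$. By (9) and the inequalities of Pinsker and Jensen,

$$
\mathbb E\|\nu_W-G_W\|_{\rm TV}\le o(1)+\big(\mathbb E_\nu|\nabla h|^2\big)^{1/2}. \tag{23}
$$

A polynomial $Y$ of degree at most four satisfies $\mathbb E_\gamma|\nabla Y|^2\le4\operatorname{Var}_\gamma Y$, by its Hermite expansion. Thus (11) and (21) give $\mathbb E_\gamma|\nabla\sum_iq_i^2|^2\le C$.

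Each partial derivative of $F$ is a centred Gaussian quadratic form, whose $L^4$ norm is at most a constant times its $L^2$ norm. Minkowski's inequality gives $\mathbb E_\gamma|\nabla F|^4\le C$. By Cauchy–Schwarz,

$$
\mathbb E_\nu|\nabla h|^2\le Ce^L\{\gamma(F>L)^{1/2}+\eta^2\}.
$$

The limit superior of (23) is therefore at most

$$
\varepsilon(L):=Ce^{L/2}\Pr(\xi>L)^{1/4},
$$

which tends to zero as $L\to\infty$.

*Step 4: selecting $K$ components.* Comparing the law of $W$ given $X$ with a standard normal, and using (22), we obtain

$$
I(X;W)\le\tfrac12\mathbb E_\nu|\Psi|^2\le Ce^L\sqrt m/\eta=Ce^L\eta\log K .
$$

Apply Lemma A.2 with $\theta=\frac12\log K$. Together with (23), it gives

$$
\limsup_d\ \mathbb E\Big\|\frac1K\sum_jG_{W^j}-\nu\Big\|_{\rm TV}\le\varepsilon(L).
$$

Choose a realization of the $W^j$ for which the distance is at most its expectation.

For fixed $L$, we have $z\to\mathbb Ee^{\min(\xi,L)}$, and this limit tends to $e^{v/2}$ as $L\to\infty$. Letting $L=L_d\to\infty$ sufficiently slowly therefore gives mixtures $\phi$ with $\|\phi-\nu\|_{\rm TV}\to0$ and $z\to e^{v/2}$. These mixtures satisfy (18).

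*Step 5: conclusion.* The tensors $\tilde T$ and $T^V$ are orthogonal, and both have $\lambda\to0$. By (3) and (18), under $\gamma$,

$$
(\pi/\gamma,\ \phi/\gamma)\Rightarrow(\Lambda_0\Lambda,\ \Lambda_0).
$$

Here $\Lambda_0$ and $\Lambda$ are independent log-normal variables of mean one, whose logarithms have variances $v$ and $\delta^2$. Let $\Lambda'$ be an independent copy of $\Lambda$. Fatou's lemma gives

$$
\liminf\int\min(\pi,\phi)\ge\mathbb E\min(\Lambda,1)=2\Phi(-\delta/2),
$$

$$
\liminf a(\phi)\ge\mathbb E\min(\Lambda,\Lambda')=2\Phi(-\delta/\sqrt2).
$$

Taking $k=1$ in (1) completes the proof. $\square$

**Proof of Corollary 2.2:** For part 1, choose $m$ with $(\log K)^2/m\to0$ and $m\lambda(T)^2\to0$. By (7), $\delta_d(m)\to\tau$, so part 1 of Theorem 2.1 applies. Step 5 above, with $V=\{0\}$ and $\phi=\gamma$, gives the reverse inequalities. For part 2, take $m=d$ in part 2 of the theorem. $\square$

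### A.3 Product Targets

**Proof of Theorem 2.3:** Write $O=\int\min(\pi,\phi)$. Then

$$
1/O\le c(\phi)\le2/O,\qquad O^2\le a(\phi)\le O. \tag{24}
$$

The bounds on $c$ follow from $\min(\pi,k\phi)\le\max(1,k)\min(\pi,\phi)$ and the choice $k=1$. The lower bound on $a$ holds pointwise in (2). The upper bound follows by integrating over $y$ first.

*Part 1.* Let $\phi=\sum_jp_jG_j$, and put $\ell=\log(1/O)$. Give $(J,X)$ the joint density

$$
\frac{\min\{\pi(x),\phi(x)\}}{O}\cdot\frac{p_jG_j(x)}{\phi(x)}.
$$

This is at most $p_jG_j(x)/O$, and its $X$-marginal $Q$ is at most $\pi/O$. Let $Q_J$ be the conditional law of $X$ given $J$. Since $I(X;J)\le\log K\le Rd$,

$$
\mathbb ED(Q_J\|G_J)\le\ell,\qquad D(Q\|\pi)\le\ell,\qquad \mathbb ED(Q_J\|\pi)\le\ell+Rd. \tag{25}
$$

Choose $i$ uniformly from $\{1,\dots,d\}$, independently of $(J,X)$. Under $G_J$, the conditional law of coordinate $i$ given the preceding coordinates is normal. Let $W$ be its parameter, evaluated at $X_1,\dots,X_{i-1}$.

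By the chain rule, the law of $X_i$ given $(J,i,X_1,\dots,X_{i-1})$ has expected divergence at most $\ell/d$ from $g_W$, and at most $\ell/d+R$ from $f$. By convexity, both bounds remain true when we condition only on $W$. Similarly, the marginal law of $X_i$ has divergence at most $\ell/d$ from $f$. Using $(W,X_i)$ in (4) gives $\mathcal E(R)\le\ell/d$. Now apply (24).

*Part 2.* Fix a law in (4) for which the maximum is finite. One exists: take $W$ constant and $q\propto\min(f,g_W)$. Put

$$
\alpha=\mathbb ED(q_W\|g_W),\qquad \beta=D(q\|f),\qquad \iota=I(X;W),
$$

so that $\mathbb ED(q_W\|f)=\beta+\iota$. In the rest of this part, $q$, $q_w$ and $g_w$ denote the corresponding $d$-fold products.

For $\epsilon>0$, let $\mathcal T$ be the set of pairs $(w,x)$ satisfying

$$
q_w(x)\le e^{d(\alpha+\epsilon)}g_w(x),\qquad q(x)\le e^{d(\beta+\epsilon)}\pi(x),\qquad q_w(x)\le e^{d(\iota+\epsilon)}q(x).
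$$

By the law of large numbers, $\mathcal T$ has probability tending to one under the $d$-fold joint law.

Draw $W^1,\dots,W^K$ independently from the $d$-fold law of $W$, and set

$$
\phi=\frac1K\sum_jg_{W^j},\qquad Y(x)=\frac1K\sum_j\mathbf 1_{\mathcal T}(W^j,x)\frac{q_{W^j}(x)}{q(x)} .
$$

Evaluate $Y$ at an independent point drawn from $q$. Then $\mathbb EY\to1$ and

$$
\mathbb EY^2\le M:=1+e^{d(\iota+\epsilon)}/K.
$$

Since $\min(y,M)\ge y-y^2/(4M)$, we have $\mathbb E\min(Y,M)\ge1/2$ for large $d$. The definition of $\mathcal T$ gives

$$
\min(\pi,\phi)\ge q\,\min(Y,M)\,\min\{e^{-d(\alpha+\epsilon)},\ e^{-d(\beta+\epsilon)}/M\}.
$$

Integrating and taking expectations, we find realizations of $\phi$ with

$$
\limsup d^{-1}\log(1/O)\le\max\{\alpha,\ \beta,\ \beta+\iota-R\}+2\epsilon .
$$

These mixtures have equal weights and diagonal covariance matrices. Let $\epsilon\to0$, take the infimum over laws, and apply (24) and part 1.

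*Part 3.* If $R>R^*$, take a representation of $f$ with $I(X;W)<R'<R$. Apply Lemma A.2 to its $d$-fold product with $\theta=R'd$. By the law of large numbers there are mixtures with $\|\phi-\pi\|_{\rm TV}\to0$, and (24) gives the stated limits.

Next suppose that $\mathcal E(R)=0$. We show that $f$ has a representation with $I(X;W)\le R$. Take joint laws $Q_n$ along which the maximum in (4) tends to zero. Let $\rho_n$ be the law of $W$ under $Q_n$, and put $P_n(dw,dx)=\rho_n(dw)g_w(x)\,dx$. By Pinsker's inequality, $\|Q_n-P_n\|_{\rm TV}\to0$, and both $X$-marginals converge to $f$. Also

$$
D(Q_n\|\rho_n\otimes f)\le R+o(1). \tag{26}
$$

We claim that $(\rho_n)$ is tight on $\mathbb R\times(0,\infty)$. If $|\mu|>t$ or $\sigma>t$, then $g_w$ gives probability at least $1/4$ to $\{|x|>t\}$. Tightness of the $X$-marginals therefore controls large values of $|\mu|$ and $\sigma$.

For $0<t<1$, let $\mathcal B=\{\sigma\le t^2,\ |x-\mu|\le t\}$. Then

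$$
P_n(\mathcal B)\ge\tfrac12\rho_n(\sigma\le t^2),\qquad
(\rho_n\otimes f)(\mathcal B)\le\epsilon(t):=\sup_\mu\int_{\mu-t}^{\mu+t}f .
$$

Here $\epsilon(t)\to0$ as $t\to0$. Applying data processing in (26) to the indicator of $\mathcal B$ gives, for small $t$,

$$
\limsup_nQ_n(\mathcal B)\le\frac{R+\log2}{\log(1/\epsilon(t))}.
$$

This controls small values of $\sigma$, and proves tightness.

Along a subsequence $\rho_n\Rightarrow\rho$. Both $P_n$ and $Q_n$ then converge weakly to $\rho(dw)g_w(x)\,dx$, whose $X$-marginal is $f$. By (26) and the joint lower semicontinuity of divergence, this representation has $I(X;W)\le R$. Hence $R^*\le R$.

Finally, if $R^*=0$, then substituting representations of $f$ into (4) gives $\mathcal E(0)=0$. The preceding argument yields a representation with $X$ independent of $W$, so $f$ is normal. $\square$
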